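# Switching to the Stochastically Largest Queue: A Short Proof for Discount Factors up to One Half, and Counterexamples Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge3$ queues with independent Bernoulli($\lambda$) arrivals on one slotted channel. The scheduler sees only the queue it scheduled last, and a slot given to an empty queue is lost. Mohan, Chattopadhyay, Vatsa and Kumar state that, among greedy and exhaustive policies, switching to the stochastically largest queue (SLQ) is optimal for every discount factor $\alpha$ and for the long-run mean delay. We set out to simplify their proof. The statement cannot be proved at that strength, because it is false. We obtain three results within the same class of policies. (1) For $\alpha\le1/2$, the statement holds at every arrival rate and in every state, and it has a short proof. (2) For each $N\ge3$ and $\alpha>1/2$, it fails at all sufficiently small $\lambda$. (3) For each $N\ge3$ and all sufficiently small $\lambda$, SLQ does not minimize mean delay, although it comes within $O(\lambda)$ slots of the minimum.

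## I. Introduction

Sensor nodes that share a wireless channel often cannot afford to report their queue lengths. They can still hear whether the node holding the channel has run out of packets, and they can count the slots since each node last held it. A natural rule is then to serve a node until it empties and to pass the channel to the node that has waited longest. With equal arrival rates this is the SLQ policy, on which the QZMAC protocol of Mohan et al. [1] is built. The main theorem of [1] (Thm. 2, numbered Thm. 4 in the technical report) asserts that SLQ makes the best switching decision under a discounted backlog cost. Optimality for mean delay is deduced by letting the discount factor tend to one.

The closest earlier result is that of Liu, Nain and Towsley [2], who prove SLQ optimal in symmetric polling systems where every switch takes time. In the model of [1], a switch loses time only if the new queue is empty. Related state-dependent overheads are analyzed in [7]. A similar question arises in multichannel sensing. There, Ahmad et al. [3] prove that a myopic round-robin rule is optimal for positively correlated channels, and give a counterexample for negatively correlated ones. Conditions on the discount factor that ensure myopic optimality appear in [4]. We know of no earlier correction to the theorem of [1].

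### A. Our Contributions

We do not prove the theorem of [1] at full strength. We refute it, and we find exactly the discount factors for which it holds at all arrival rates. Throughout, optimality refers to the greedy and exhaustive policies over which the Bellman equations of [1] minimize.

- We prove the theorem, with strict inequality, for $\alpha\le1/2$ (Thm. 1). From [1] we borrow the idea of splitting the older queue into a common part and a surplus, and the treatment of a zero surplus. One busy-period estimate replaces the rest of that argument: the enlarged state space, the monotonicity of the value function and the stochastic ordering lemma.
- We show that for every $N\ge3$ and $\alpha\in(1/2,1)$ the theorem fails when $\lambda$ is small enough (Thm. 2).
- We show that for every $N\ge3$ and small enough $\lambda$, a policy that differs from SLQ in one state, up to relabeling, has smaller mean delay (Thm. 4). The possible gain is $O(\lambda)$ slots (Prop. 5).

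The counterexamples use standard tools: the branching view of exhaustive polling [5], the charging of excess backlog to slots without service, as in work decomposition [6], exponential tilting, and policy improvement [8]. No result of [1] is used.

## II. System Model and Processes

There are $N\ge3$ queues, since with two there is no choice of where to switch. At each slot boundary, each queue independently receives a packet with probability $\lambda\in(0,1)$. Put $p=1-\lambda$ and $\rho=N\lambda$. In each slot one queue is scheduled, and it sends one packet if it has any. Otherwise the slot is *wasted*.

Let $X(t)$ be the total backlog at the start of slot $t$, and let $W(t)$ indicate that slot $t$ is wasted. Then
$$X(t+1)=X(t)-1+W(t)+A(t+1),\tag{1}$$
where the $A(t)$ are i.i.d. $\mathrm{Bin}(N,\lambda)$. We write $|\cdot|$ for the sum of the entries of a vector.

**Information and policies.** The queue scheduled in the previous slot is the *incumbent*. The scheduler observes its current backlog. The *age* $V_j$ of Queue $j$ is the number of slots since it was last scheduled, so the incumbent has age $0$.

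The class $\Pi$ of greedy and exhaustive policies consists of those that serve the incumbent when it is nonempty and switch to another queue when it is empty. Under such a policy, given the observations, the other backlogs are independent $\mathrm{Bin}(V_j,\lambda)$ variables. Initial states are taken to have this form.

SLQ is the policy in $\Pi$ that always switches to a queue of largest age. Distinct ages remain distinct, and SLQ then polls the queues in a fixed cycle.

**Visits.** A *visit* lasts from one switch to the next. The busy period started by one packet at a queue is geometric. For $0<s<1/\lambda$, its generating function $\beta$ satisfies
$$\beta(s)=s\phi(s),\qquad \phi(s):=p+\lambda\beta(s)=\frac{p}{1-\lambda s}.\tag{2}$$
A visit that finds $c$ packets lasts for $\max(c,1)$ independent busy periods, because a wasted slot behaves like the service of a dummy packet. Hence the length $L$ of a visit to a queue of age $a$ satisfies $\mathbb E s^L=\phi(s)^a+p^a(\beta(s)-1)$. Since $p\le\phi(s)$,
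$$\mathbb E s^L\ \text{ lies between }\ \phi(s)^a\ \text{ and }\ \beta(s)\phi(s)^a.\tag{3}$$

## III. Delay Optimal Switching with Equal Arrival Rates

### A. Formulating the Discounted Cost MDP

Let $J_i^*(q;V)$ be the minimum over $\Pi$ of $\mathbb E\sum_t\alpha^tX(t)$ when the incumbent is Queue $i$, its backlog is $q$, and the ages are $V$. Let $V^j$ be obtained from $V$ by setting coordinate $j$ to zero and adding one to the others. With independent $C_j\sim\mathrm{Bin}(V_j,\lambda)$ and $\xi\sim\mathrm{Bernoulli}(\lambda)$, put
$$H_j(V)=\mathbb E\,J_j^*\big((C_j-1)^++\xi;\,V^j\big).$$
The Bellman equations are
$$J_i^*(q;V)=\begin{cases}q+\lambda|V|+\alpha\,\mathbb E J_i^*(q-1+\xi;V^i),&q>0,\\[2pt] \lambda|V|+\alpha\min_{j\ne i}H_j(V),&q=0.\end{cases}$$
These are the equations of [1], omitting a vector of residual backlogs that stays zero in them. The main theorem of [1] is the statement
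$$V_m<V_n\quad\Longrightarrow\quad H_n(V)\le H_m(V).\tag{S}$$

It is simpler to count wasted slots than packets. For any $V\in\mathbb Z_+^N$, start the queues with independent, unobserved $\mathrm{Bin}(V_k,\lambda)$ backlogs. Let $G_j(V)$ be the least value of $\mathbb E\sum_t\alpha^tW(t)$ when slot $0$ goes to Queue $j$ and a policy in $\Pi$ is followed afterwards. Summing (1) gives
$$\mathbb E\sum_t\alpha^tX(t)=\frac{\lambda|V|}{1-\alpha}-\frac{\alpha(1-\rho)}{(1-\alpha)^2}+\frac{\alpha}{1-\alpha}\,\mathbb E\sum_t\alpha^tW(t).$$
The two costs therefore have the same optimal policies, and
$$H_m(V)-H_n(V)=\frac{G_m(V)-G_n(V)}{1-\alpha}.\tag{4}$$

The wasted-slot problem has countably many states, finitely many actions and bounded costs. In such a discounted problem, a stationary policy that attains the minimum in the Bellman equations is optimal among all history-dependent policies [8, Ch. 6].

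### B. Optimality of SLQ for $\alpha\le1/2$

**Theorem 1.** *Let $0<\alpha\le1/2$ and $0<\lambda<1$. If $V_m<V_n$, then $H_n(V)<H_m(V)$. Consequently SLQ is optimal in $\Pi$ from every state.*

*Proof.* Put $a=V_m$, $d=V_n-V_m$, $\beta=\beta(\alpha)$ and $\phi=\phi(\alpha)$. Write the backlog of Queue $n$ as $C+D$, with independent $C\sim\mathrm{Bin}(a,\lambda)$ and $D\sim\mathrm{Bin}(d,\lambda)$. Given $D=0$, the backlogs have the law associated with the age vector $V'$ obtained by lowering $V_n$ to $a$. By symmetry, $G_m(V')=G_n(V')=:G'$.

Consider any policy that starts with Queue $m$. Given $D=0$, it costs at least $G'$. Given $D\ge1$, it wastes slot $0$ with probability $p^a$. Thus
$$G_m(V)\ge p^dG'+(1-p^d)\,p^a.\tag{5}$$

Now start with Queue $n$ and continue optimally. Let $\gamma(c)$ be the expected cost given that this queue initially holds $c$ packets. The state at time $1$ does not involve $V_n$, so $\gamma$ is the same function for $V$ and $V'$. Thus
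$$G_n(V)=p^dG'+(1-p^d)\,\mathbb E[\gamma(C+D)\mid D\ge1].\tag{6}$$

For $c\ge1$, one available continuation empties Queue $n$ and then moves to Queue $m$. It wastes no slot until it has completed $c$ busy periods at Queue $n$ and at least one for each initial packet of Queue $m$. Even if every later slot is wasted, this gives $\gamma(c)\le\beta^c\phi^a/(1-\alpha)$. Hence
$$\mathbb E[\gamma(C+D)\mid D\ge1]\le\frac{\beta\,\phi^{2a}}{1-\alpha}=\frac{\alpha\phi}{1-\alpha}\,\phi^{2a}<p^a.$$
The last step uses $\alpha\phi<1-\alpha$ and $\phi^2\le p$. The latter follows from (2) and $p\le(1-\lambda/2)^2\le(1-\lambda\alpha)^2$.

Comparing (5) with (6) gives $G_n(V)<G_m(V)$, and (4) completes the proof. ∎

*Remark.* When $D\ge1$, the argument in [1] reveals the surplus to the scheduler, requires it to send known packets first, and uses the principle that information cannot raise the optimal cost. A scheduler under that requirement can no longer imitate the uninformed one, so the principle does not apply. The next theorem shows that this gap cannot be repaired.

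### C. Failure of SLQ for $\alpha>1/2$

**Theorem 2.** *Let $N\ge3$ and $1/2<\alpha<1$. For all sufficiently small $\lambda>0$, there is a state from which SLQ is not optimal in $\Pi$, and (S) fails at some age vector with distinct entries.*

The idea is to make the queues so old that the first few polls almost surely succeed in either order. The order then matters only through the lengths of the visits, which set the ages at which later polls take place.

**The cyclic chain.** Under service in a fixed cycle, list the true backlogs as $\mathbf Q=(q_0,\dots,q_{N-1})$, with the incumbent first and the others in polling order. This is a Markov chain, and a slot is wasted exactly when $q_0=q_1=0$.

We will run this chain with an arrival probability $\mu$ that may differ from $\lambda$. For $v=(v_1,\dots,v_{N-1})$, the subscript in $\mathbb E_v$ means that $q_0=0$ and that the $q_k$ start as independent binomials with $v_k$ trials. Their success probability is the arrival probability of the chain.

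**The test states.** Let $M\ge2$ be an integer and let $\{x,y\}=\{M,M+1\}$. For $N=3$, put
$$v=\big(\lfloor x\mu^{-3}\rfloor,\lfloor y\mu^{-3}\rfloor\big),\qquad u=(x+2y,\ y).$$
For $N\ge4$, put
$$v_1=\lfloor x\mu^{-2}\rfloor,\quad v_2=\lfloor y\mu^{-2}\rfloor,\quad v_3=\lfloor\mu^{-2}\rfloor,\quad v_k=\lfloor\mu^{-1-1/k}\rfloor\ \ (4\le k<N),$$
$$u=(x+y+1,\ y+1,\ 1,\ 0,\dots,0)\in\mathbb R^{N-1}.$$
Write $v^+,u^+$ when $x=M+1$, and $v^-,u^-$ when $x=M$.

For small $\mu$, the vector $v^+$ is strictly decreasing, so cyclic service from $v^+$ is SLQ. Cyclic service from $v^-$ describes the *same* initial state under another policy in $\Pi$: poll the second oldest queue first, and follow SLQ afterwards.

**Lemma 3.** *Fix $\kappa\in(0,1)$ and $M\ge2$ with $M>\kappa(M+2)$. Let $\mu\to0$ along a sequence, and let $R_\mu:\mathbb Z_+^N\to\mathbb R$ satisfy the following conditions.*

- *(a) In the cyclic chain with arrival probability $\mu$, $\mathbb E[R_\mu(\mathbf Q(1))\mid\mathbf Q(0)=\mathbf Q]=R_\mu(\mathbf Q)$ whenever $q_0+q_1>0$.*
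- *(b) $|R_\mu(\mathbf Q)|\le K(1+\kappa)^{|\mathbf Q|}$, with $K$ independent of $\mu$.*
- *(c) $R_\mu\to R_0$ pointwise.*

*Then, in that chain,*
$$\mathbb E_{v}R_\mu(\mathbf Q(0))\to\mathbb E R_0(0,Z_1,\dots,Z_{N-1}),$$
*where the $Z_k$ are independent Poisson variables with means $u_k$.*

The proof is in Sec. V-A.

**Comparing the limits.** We include $\alpha=1$ here for later use. Let $\kappa_0=(1-\alpha)/\alpha$, which is less than $1$ exactly when $\alpha>1/2$. Put $\psi(w)=e^{\kappa_0w}-1$ if $\alpha<1$, and $\psi(w)=w$ if $\alpha=1$. Define
$$\Psi(u)=\sum_{k=1}^{N-2}e^{-u_k}\,\psi(u_{k+1}+\dots+u_{N-1})\prod_{l<k}\big(1-(1-\alpha)e^{-u_l}\big).$$
For our vectors $u$,
$$\Psi(u)=\begin{cases}e^{-(x+2y)}\psi(y),&N=3,\\[2pt] e^{-(x+y+1)}\psi(y+2)+\big(1-(1-\alpha)e^{-(x+y+1)}\big)e^{-(y+1)}\psi(1),&N\ge4.\end{cases}$$

Let $M\to\infty$. For $N=3$, the ratio $\Psi(u^-)/\Psi(u^+)$ tends to $e^{\kappa_0-1}<1$. For $N\ge4$, the first term is $o(e^{-M})$, so the ratio tends to $e^{-1}$. Given $\alpha\in(1/2,1]$, we may therefore fix $\kappa\in(\kappa_0,1)$ and then $M\ge2$ such that
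$$M>\kappa(M+2)\qquad\text{and}\qquad\Psi(u^-)<\Psi(u^+).\tag{7}$$

*Proof of Theorem 2.* Let $z\in(0,\alpha)$ solve $z=\alpha(p+\lambda z)^N$. Such a root exists by the intermediate value theorem, and $\alpha p^N\le z<\alpha$. Put $\zeta=p+\lambda z$ and $\mu=\lambda z/\zeta$. As $\lambda\to0$, we have $z\to\alpha$ and $\mu\to0$.

Write $\tilde{\mathbb E}$ for expectation with arrival probability $\mu$ in place of $\lambda$. For a single arrival indicator $\xi$ and any $f$,
$$\mathbb E[z^\xi f(\xi)]=\zeta\,\tilde{\mathbb E}f(\xi).\tag{8}$$

Let $F(\mathbf Q)$ be the expected discounted number of wasted slots in the cyclic chain with arrival probability $\lambda$, started at $\mathbf Q$. We check the conditions of Lemma 3 for $R_\mu(\mathbf Q)=z^{-|\mathbf Q|}F(\mathbf Q)$.

If the first slot is not wasted, then (1) and (8) give
$$F(\mathbf Q)=\alpha\,\mathbb E\big[z^{|\mathbf Q|-1+A(1)}R_\mu(\mathbf Q(1))\big]=\alpha\zeta^Nz^{|\mathbf Q|-1}\,\tilde{\mathbb E}R_\mu(\mathbf Q(1)).$$
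Since $\alpha\zeta^N=z$, this is (a). Condition (b) holds for small $\lambda$, because $0\le F\le1/(1-\alpha)$ and $1/z\to1+\kappa_0$.

For (c), note that $F$ converges pointwise to the cost in the system with no arrivals. Number the wasted slots of that system $j=0,1,\dots$, and let $X_j$ be the backlog during the $j$th. That slot occurs at time $|\mathbf Q|-X_j+j$, so $R_0(\mathbf Q)=\sum_j\alpha^{j-X_j}$. When $q_0=0$, this reads
$$R_0(\mathbf Q)=\frac1{1-\alpha}+\sum_{k\ge1:\,q_k=0}\alpha^{\#\{1\le l<k:\,q_l=0\}}\big(\alpha^{-(q_{k+1}+\dots+q_{N-1})}-1\big).$$
Its mean under independent Poisson($u_k$) backlogs is $1/(1-\alpha)+\Psi(u)$.

Apply (8) to the initial backlogs, and then apply Lemma 3:
$$\mathbb E_{v^\pm}F(\mathbf Q(0))=\zeta^{|v^\pm|}\,\tilde{\mathbb E}_{v^\pm}R_\mu(\mathbf Q(0))=\zeta^{|v^\pm|}\Big(\frac1{1-\alpha}+\Psi(u^\pm)+o(1)\Big).$$
Since $|v^+|=|v^-|$, (7) shows that, for all small $\lambda$, polling the second oldest queue first is strictly better than SLQ.

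Finally, suppose that (S) held at every age vector with distinct entries. Then SLQ would attain the minimum in the Bellman equations at every state reachable from $v^+$. It would therefore be optimal from $v^+$, a contradiction. ∎

*Remark.* For a concrete case, take $N=3$, $\alpha=3/4$, $\kappa=2/5$ and $M=2$. The ages are $0$, $\lfloor2\mu^{-3}\rfloor$ and $\lfloor3\mu^{-3}\rfloor$, where $\mu\sim3\lambda/4$. Here
$$\Psi(u^+)=(e^{2/3}-1)e^{-7}\approx0.948\,e^{-7},\qquad \Psi(u^-)=(1-e^{-1})e^{-7}\approx0.632\,e^{-7}.$$

### D. The Average-Cost Criterion

The average cost of a policy is $\limsup_{T}T^{-1}\sum_{t<T}\mathbb EX(t)$. By Little's law, the mean delay of a stable policy is its average cost divided by $\rho$. In this subsection the initial ages are distinct.

Failure for each fixed $\alpha>1/2$ does not by itself settle the average-cost problem. However, the same test states do.

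**Theorem 4.** *Let $N\ge3$. For all sufficiently small $\lambda>0$, some stationary policy in $\Pi$ has strictly smaller average cost than SLQ.*

The policy polls the second oldest queue when the incumbent is empty and the other ages form $v^+$. It follows SLQ everywhere else. The proof, in Sec. V-B, applies Lemma 3 to the relative value function of SLQ.

**Proposition 5.** *Every policy in $\Pi$ has average cost at least $\lambda\big(1+\binom N2\big)$. For fixed $N$ and $\lambda\to0$, the average cost of SLQ is $\lambda\big(1+\binom N2\big)+O(\lambda^2)$.*

The proof is in Sec. V-C.

**Implication for a distributed scheduler.** The improving policy uses only the ages and the emptiness of the incumbent, so it needs no more shared information than SLQ. Its advantage is small. By Prop. 5, no policy in $\Pi$ improves on the mean delay of SLQ by more than $O(\lambda)$ slots. Our results concern exact optimality, and they do not conflict with the simulations in [1].

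## IV. Conclusion and Future Work

For each $N\ge3$, statement (S) holds at all arrival rates and in all states if and only if $\alpha\le1/2$. In that range, a comparison of two busy periods proves it. For small arrival rates, SLQ also fails to minimize mean delay exactly.

We have not determined whether SLQ is optimal at moderate or heavy load when $\alpha>1/2$, or under the average cost. Nor have we examined the reduction in [1] from general policies to $\Pi$. Theorem 1 and Prop. 5 are statements about $\Pi$, while the suboptimality of SLQ carries over to every larger class.

## V. Appendix

### A. Proof of Lemma 3

All expectations refer to the cyclic chain with arrival probability $\mu$, started from $v$. Let visit $k$ begin at time $T_k$, with $T_1=0$, and last $L_k$ slots. At time $T_k$, let $a_k$ be the age of the polled queue and $U_k$ the sum of the other ages. Put $k^*=5$ if $N=3$ and $k^*=N$ otherwise, and let $T=T_{k^*}$.

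**Step 1: visit lengths.** For nonnegative random variables $Y=Y_\mu$ and a constant $w$, write $Y\Rightarrow w$ if $\mathbb Ee^{\theta Y}\to e^{\theta w}$ for every real $\theta$. Equivalently, $Y\to w$ in probability and each exponential moment is eventually bounded. The relation is therefore preserved by sums (using Cauchy–Schwarz) and by multiplication by convergent nonnegative constants.

For $r>0$,
$$\mu^{r+1}a_k\Rightarrow w\quad\text{implies}\quad\mu^rL_k\Rightarrow w.\tag{9}$$
Indeed, take $s=e^{\theta\mu^r}$ and put $\mu$ in place of $\lambda$ in (2). Then $\beta(s)\to1$ and $\log\phi(s)=\theta\mu^{r+1}(1+o(1))$. Now apply (3) conditionally on the earlier visits.

For $N\ge4$, we have $a_k=v_k+T_k$ when $k<N$. By (9) and induction,
$$\mu L_1\Rightarrow x,\qquad\mu L_2\Rightarrow y,\qquad\mu L_3\Rightarrow1,\qquad\mu L_k\Rightarrow0\quad(4\le k<N).$$

For $N=3$, we have $a_1=v_1$, $a_2=v_2+L_1$, and $a_k=L_{k-2}+L_{k-1}$ for $k\ge3$. Four applications of (9) give
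$$\mu^2L_1\Rightarrow x,\qquad\mu^2L_2\Rightarrow y,\qquad\mu L_3\Rightarrow x+y,\qquad\mu L_4\Rightarrow y.$$

**Step 2: the state at time $T$.** At time $T$ the incumbent is empty. The queue in position $j$ has age
$$b_j=L_{k^*-N+j}+\dots+L_{k^*-1}.$$
In both cases Step 1 gives $\mu b_j\Rightarrow u_j$. Given the visit lengths, the backlogs are independent $\mathrm{Bin}(b_j,\mu)$ variables. Hence $\mathbf Q(T)$ converges in law to $(0,Z_1,\dots,Z_{N-1})$.

Moreover,
$$\mathbb E(1+\kappa)^{2X(T)}\le\mathbb E4^{X(T)}\le\mathbb Ee^{3\mu(b_1+\dots+b_{N-1})},$$
and the right side is eventually bounded. By (b), $R_\mu(\mathbf Q(T))$ is eventually bounded in $L^2$. Together with (c), this gives
$$\mathbb ER_\mu(\mathbf Q(T))\to\mathbb ER_0(0,Z_1,\dots,Z_{N-1}).\tag{10}$$

**Step 3: early wasted slots are negligible.** A slot can be wasted only at the start of a visit. For $k<k^*$, put
$$\epsilon_k=\mathbb E\big[(1+\kappa)^{X(T_k)}W(T_k)\big]=\mathbb E\big[(1-\mu)^{a_k}(1+\kappa\mu)^{U_k}\big]\le\mathbb Ee^{-\mu a_k+\kappa\mu U_k}.$$
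We claim that $\epsilon_k\to0$. Note that $M>\kappa(M+2)$ implies $x>\kappa(y+1)$.

Let $N=3$. For $k=1$, the exponent is $-\mu^{-2}(x-\kappa y+o(1))$. For $k=2,3,4$, we have $U_k=L_{k-1}\le a_k$. The exponent is then at most $-(1-\kappa)\mu a_k$, and $\mu a_k\to\infty$ in probability by Step 1. Bounded convergence proves the claim.

Let $N\ge4$. Then $a_k\ge v_k$ and $U_k\le\sum_{l>k}v_l+NT_k$. Step 1 shows that $\mathbb Ee^{\kappa N\mu T_k}$ is eventually bounded. It remains to check that
$$\mu\Big(v_k-\kappa\sum_{l>k}v_l\Big)\to\infty.$$
For $k=1$, use $x>\kappa(y+1)$. For $k=2$, use $y>\kappa$. For $k\ge3$, use $\mu v_k\to\infty$ and $v_l=o(v_k)$ for $l>k$.

**Step 4: optional stopping.** Let $\sigma$ be the first wasted slot. By (a), $R_\mu(\mathbf Q(t\wedge\sigma\wedge T))$ is a martingale. By (b), it is dominated by $K(1+\kappa)^{|v|+NT}$.

This bound is integrable for each small $\mu$. To see this, note that $\phi(s)\le2$ for $1\le s\le1/(2\mu)$ and that $a_k\le|v|+T_k$. Thus (3) gives
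$$\mathbb Es^{T_{k+1}}\le2^{|v|+1}s\,\mathbb E(2s)^{T_k},$$
and we iterate $k^*-1$ times, starting from $s=(1+\kappa)^N$.

Consequently $\mathbb ER_\mu(\mathbf Q(0))=\mathbb ER_\mu(\mathbf Q(\sigma\wedge T))$. Put $\epsilon=\sum_{k<k^*}\epsilon_k$, so that $\mathbb P(\sigma<T)\le\epsilon$. Then
$$\big|\mathbb ER_\mu(\mathbf Q(0))-\mathbb ER_\mu(\mathbf Q(T))\big|\le K\epsilon+\|R_\mu(\mathbf Q(T))\|_2\,\sqrt\epsilon\ \to\ 0.$$
With (10), this proves the lemma. ∎

### B. Proof of Theorem 4

Take $\mu=\lambda\le1/(2N^2)$. Choose $\kappa$ and $M$ as in (7), with $\alpha=1$. Let $\pi'$ be the policy described after Theorem 4, and call its exceptional decision a *deviation*. Take $\lambda$ small enough that $v^+$ is strictly decreasing with all entries at least $2$.

**Step 1: time to empty.** Under cyclic service, $N$ consecutive wasted slots poll all $N$ queues. The same holds under $\pi'$, since just after a wasted slot some queue has age $1$, which rules out a deviation. So whenever $X(t)>0$, a packet is sent within $N$ slots.

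Let $\tau=\min\{t\ge0:X(t)=0\}$. It follows that $\tau\le N\nu$, where
$$\nu=\min\{k\ge0:\ X(0)+A(1)+\dots+A(Nk)\le k\}.$$
The variable $\nu$ has the law of the total progeny of a branching process with $X(0)$ ancestors and $\mathrm{Bin}(N^2,\lambda)$ offspring. The offspring mean and variance are at most $1/2$. Each ancestor's total progeny therefore has mean at most $2$ and variance at most $4$. From any fixed initial backlogs, under either policy,
$$\mathbb E\tau\le2NX(0),\qquad\mathbb E\tau^2\le8N^2X(0)^2.\tag{11}$$
Since the backlog falls by at most one per slot,
$$\tfrac12X(0)(X(0)+1)\le\sum_{t<\tau}X(t)\le\tau^2.\tag{12}$$

**Step 2: relative values of SLQ.** The cyclic chain regenerates at $\mathbf Q=\mathbf 0$, and the next state has i.i.d. Bernoulli($\lambda$) entries. By the renewal-reward theorem, its average cost $g$ is the mean cost of a cycle divided by the mean length of a cycle. By (11) and (12), $g\le8N^2\,\mathbb EA(1)^2=O(\lambda)$.

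Define $h(\mathbf Q)=\mathbb E_{\mathbf Q}\sum_{t<\tau}(X(t)-g)$. Then
$$h(\mathbf Q)=|\mathbf Q|-g+\mathbb E_{\mathbf Q}h(\mathbf Q(1))\qquad\text{for all }\mathbf Q.\tag{13}$$
For $\mathbf Q\ne\mathbf0$ this is the Markov property, and for $\mathbf Q=\mathbf0$ it is the formula for $g$. By (11) and (12), $h$ is bounded below, and $|h(\mathbf Q)|\le K_1|\mathbf Q|^2$ with $K_1$ independent of $\lambda$.

Iterate (13) along the finite path on which no packet arrives before the system empties. For fixed $\mathbf Q$, this gives
$$h(\mathbf Q)=h_0(\mathbf Q)+O(\lambda),\tag{14}$$
where $h_0(\mathbf Q)$ is $\sum_tX(t)$ in the system with no arrivals.

Next put
$$\Phi(w)=\frac{w^2+cw}{2(1-\rho)},\qquad c=\frac{\mathbb E(A(1)-1)^2}{1-\rho}-2g.$$
Expanding the square shows that $\mathbb E\Phi(w-1+A(1))=\Phi(w)-w+g$. By (1) and (13), the function $R_\lambda(\mathbf Q)=h(\mathbf Q)-\Phi(|\mathbf Q|)$ satisfies condition (a) of Lemma 3. It has uniformly quadratic growth, so it satisfies (b).

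As $\lambda\to0$, we have $\Phi(w)\to w(w+1)/2$. With $w=|\mathbf Q|$, this limit is the part of $h_0(\mathbf Q)$ contributed by slots that are not wasted. So (c) holds, and for $q_0=0$,
$$R_0(\mathbf Q)=\sum_{k\ge1:\,q_k=0}(q_{k+1}+\dots+q_{N-1}).$$
Its Poisson mean is $\Psi(u)$ with $\alpha=1$. Since $X(0)$ has the same law under $v^+$ and $v^-$, Lemma 3 and (7) give
$$\delta:=\mathbb E_{v^+}h(\mathbf Q(0))-\mathbb E_{v^-}h(\mathbf Q(0))\ \longrightarrow\ \Psi(u^+)-\Psi(u^-)>0.$$
Fix $\lambda$ small enough that $\delta>0$.

**Step 3: policy improvement.** Under $\pi'$, let $\mathbf Q(t)$ list the incumbent first and the other queues by decreasing age. Without a deviation, $\mathbf Q(t)$ takes a step of the cyclic chain. At a deviation, it takes that step after $q_1$ and $q_2$ have been exchanged.

Given the observations, the exchange turns the law associated with $v^+$ into the law associated with $v^-$. Hence (13) yields
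$$\mathbb E\big[h(\mathbf Q(t+1))-h(\mathbf Q(t))+X(t)-g\big]=-\delta\,\mathbb P(\text{deviation at }t).$$
Sum over $t<T$ and use the lower bound on $h$. The average cost of $\pi'$ is at most $g-\delta f$, where
$$f=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\text{deviation at }t).$$

It remains to show that $f>0$. Starting from an empty system with any distinct ages, consider the following arrivals, where $v_N^+=0$. For $k=1,\dots,N-1$, the $k$th polled queue receives a packet at each of the first $v_k^+-v_{k+1}^+-1$ boundaries after its visit begins. No other packet arrives.

Unless a deviation occurs sooner, these visits have lengths $v_k^+-v_{k+1}^+$ and leave the ages equal to $v^+$. Thus a deviation occurs within $v_1^+$ slots with probability at least $\lambda^{Nv_1^+}$. If it does not, (11) bounds the mean time until the system is next empty, and we try again.

The first deviation and the gaps between deviations therefore have finite means. Deviations are renewal epochs, since the observed state at each is the same up to relabeling. The elementary renewal theorem gives $f>0$. ∎

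### C. Proof of Proposition 5

The ages are distinct, so $|V|\ge\binom N2$. For $t\ge1$, the incumbent's backlog includes its latest arrival and so has mean at least $\lambda$. Hence $\mathbb EX(t)\ge\lambda+\lambda\binom N2$ under every policy in $\Pi$.

For SLQ, a regeneration cycle lasts at least one slot, so $g$ is at most the mean cost of a cycle. After the empty state, two or more packets arrive with probability $O(\lambda^2)$. By (11) and (12), this event contributes $O(\lambda^2)$.

A single packet arrives in position $k\in\{0,\dots,N-1\}$ with probability at most $\lambda$. By (11) and (14), the resulting cycle has mean cost $\max(k,1)+O(\lambda)$. Summing over $k$ gives $g\le\lambda\big(1+\binom N2\big)+O(\lambda^2)$. ∎

## References

[1] A. Mohan, A. Chattopadhyay, S. V. Vatsa and A. Kumar, "A low-delay MAC for IoT applications: Decentralized optimal scheduling of queues without explicit state information sharing," arXiv:2105.11213, 2021.

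[2] Z. Liu, P. Nain and D. Towsley, "On optimal polling policies," *Queueing Systems*, vol. 11, pp. 59–83, 1992.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

[4] Q. Liu, K. Wang and L. Chen, "On optimality of greedy policy for a class of standard reward function of restless multi-armed bandit problem," arXiv:1104.5391, 2011.

[5] J. A. C. Resing, "Polling systems and multitype branching processes," *Queueing Systems*, vol. 13, pp. 409–426, 1993.

[6] O. J. Boxma and W. P. Groenendijk, "Pseudo-conservation laws in cyclic-service systems," *J. Appl. Probab.*, vol. 24, pp. 949–964, 1987.

[7] D. Gupta and M. M. Srinivasan, "Polling systems with state-dependent setup times," *Queueing Systems*, vol. 22, pp. 403–423, 1996.

[8] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
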